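# A Short Proof of the Weighted Likelihood Theorem for Twin Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the limit theorem of Luo, Song, Styner, Gilmore and Zhu for weighted likelihood inference in their functional structural equation model (FSEM). The setting is a Gaussian twin model with smooth covariance functions, a dense random grid, an undersmoothing bandwidth and a Riemann integrable kernel. We write the likelihood in terms of five sums of squares. One elementary inequality then both localizes every maximizer and removes the effect of estimating the coefficient functions. We obtain the uniform root-$n$ rate of the variance estimator, and its weak limit on compact sets over which the same variance components vanish. Where the common environmental variance is positive, we also obtain the limit of the weighted likelihood ratio under the null hypothesis and local alternatives. The cone and the normalization required by the original statement are made explicit.

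**Keywords** Boundary parameter; Functional structural equation model; Variance components; Weighted likelihood ratio test.

## 1 Introduction

This paper is motivated by the problem of locating genetic effects along curves, such as white matter tracts, measured on monozygotic (MZ) and dizygotic (DZ) twins. Luo et al. (2019) introduced the FSEM for this purpose. They estimate the genetic and environmental variances at a location by maximizing a kernel average of nearby log-likelihoods, and they test the genetic variance with the corresponding likelihood ratio. The main theoretical support for this method is their Theorem 2, which gives the uniform rate and weak limit of the estimator and the local power of the test. Our goal is to prove that theorem by elementary means. We follow the numbering of their manuscript of August 19, 2017.

Any proof faces three difficulties. First, the Gaussian log-likelihood is not concave in variance components (Zwiernik et al., 2017), yet its global maximizer must be localized at all locations at once. Second, the residuals come from a growing number of preliminary likelihood fits. Third, the measurement errors must average out uniformly in the location. The general theory of boundary problems (Chernoff, 1954; Self and Liang, 1987; Andrews, 2001) does not settle these points. For example, the recent process-level theorem of Ekvall et al. (2026) takes uniform consistency, a uniform quadratic expansion and weak convergence of the score as hypotheses.

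Luo et al. (2019) outline an argument based on likelihood derivatives and approximating cones. It assumes eigenvalue bounds for the information, three Donsker conditions, and $\log^8(1+N)=o(n)$ for $N$ grid points and $n$ families. We know of no other proof. Their supplement was not available to us, so our comparison is with that outline and those assumptions. The simplifications are as follows:

- One deterministic inequality gives existence, global localization and the rate of the estimator. No separate consistency proof or uniform law of large numbers over the parameter space is needed.
- The same inequality handles the preliminary fits. We need no limit theory for the pointwise estimators (their Theorem 1), and the regression coefficients need not even be identifiable.
- A second moment bound and a binning argument replace the Donsker conditions. The growth condition weakens to $\log^2N=o(n)$.

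The ingredients have well-known precedents. Between-pair and within-pair sums of squares are classical in twin studies (Jinks and Fulker, 1970; Visscher, 2004). Our inequality uses convexity in the precision, and is of the self-concordance type used for localization by Ostrovskii and Bach (2021). The splitting of smoothed second moments into bias, process and noise terms is standard (Li and Hsing, 2010; Berger and Holzmann, 2024). The last step is the projection argument of Chernoff (1954), with minimizers compared in the spirit of Hjort and Pollard (1993). Our contribution is to reduce the theorem to these ingredients.

Section 2 describes the model and rewrites its likelihood. Section 3 states the theorem and compares it with the original wording, and Section 4 concludes. The assumptions are in Appendix A and the proofs in Appendix B.

## 2 Methods

### 2.1 Functional Structural Equation Model

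There are $n=n_1+n_2+n_3$ independent families: $n_1$ MZ pairs, $n_2$ DZ pairs and $n_3$ single twins. At grid points $v_1,\dots,v_N\in V=[0,1]$, we observe
$$y_{ij}(v)=x_{ij}^T\beta_*(v)+a_{ij}(v)+c_i(v)+e_{ij,G}(v)+e_{ij,L}(v).$$
The four random terms are independent and centered Gaussian. The first three have covariance functions $\Sigma_a$, $\Sigma_c$ and $\Sigma_{e,G}$. The last is a measurement error with variance $\sigma_L^2(v)$, independent across locations. The cross-covariance of $a_{i1}$ and $a_{i2}$ is $\Sigma_a$ for MZ pairs and $\Sigma_a/2$ for DZ pairs. Both $e$ terms are independent across individuals.

The parameter of interest is
$$\theta_*(v)=(\sigma_{a*}^2,\sigma_{c*}^2,\sigma_{e*}^2)^T(v)=\big(\Sigma_a(v,v),\ \Sigma_c(v,v),\ \Sigma_{e,G}(v,v)+\sigma_L^2(v)\big)^T.$$
It lies in $\mathcal E=[0,\infty)^2\times(0,\infty)$, the set of nonnegative variances for which the data have a density. Under local alternatives, the genetic covariance is a sequence $\Sigma_{a,n}$ with limit $\Sigma_a$. We write $\theta_n(v)$ for the true variance vector at sample size $n$.

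Replace each pair by $(y_{i1}\pm y_{i2})/\sqrt2$, and transform the covariates in the same way. The sum and difference processes are uncorrelated given the covariates, hence independent. This yields five groups of independent curves. Group $g$ has $m_g$ members, each with variance $b_g^T\theta_n(v)$:

| $g$ | Group | $m_g$ | $b_g^T$ |
|---|---|---|---|
| 1 | MZ sums | $n_1$ | $(2,2,1)$ |
| 2 | MZ differences | $n_1$ | $(0,0,1)$ |
| 3 | DZ sums | $n_2$ | $(3/2,2,1)$ |
| 4 | DZ differences | $n_2$ | $(1/2,0,1)$ |
| 5 | Single twins | $n_3$ | $(1,1,1)$ |

The vectors $b_1,\dots,b_4$ span $\mathbb R^3$, and $b_5=(b_1+b_2)/2$. Let $y_g(v)$ and $X_g$ be the response vector and design matrix of group $g$. Put $r_g(v)=y_g(v)-X_g\beta_*(v)$ and $\rho_g=m_g/n$.

### 2.2 Estimation Procedure

Up to an additive constant, the log-likelihood at $v_k$ is $-\frac n2F(\theta;Q(\beta,v_k))$, where
$$F(\theta;Q)=\sum_{g=1}^5\Big\{\rho_g\log(b_g^T\theta)+\frac{Q_g}{b_g^T\theta}\Big\},\qquad Q_g(\beta,v)=\frac{\|y_g(v)-X_g\beta\|^2}{n}.$$

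The first step of Luo et al. (2019) maximizes this log-likelihood over $\mathcal E\times\mathbb R^p$ at each $v_k$, which gives $\widehat\beta(v_k)$. Write $\widehat Q(v_k)=Q(\widehat\beta(v_k),v_k)$.

The second step holds these coefficients fixed and sums the log-likelihoods with weights $N^{-1}K_{h_1}(v_k-v)$, where $K_{h_1}(\cdot)=h_1^{-1}K(\cdot/h_1)$. Since $F$ is affine in $Q$, the weighted log-likelihood is, up to a constant,
$$\mathcal L_{n,K}(\theta;v)=-\frac n2\,\pi_n(v)\,F(\theta;\overline Q(v)),\tag{1}$$
where
$$\pi_n(v)=\frac1N\sum_kK_{h_1}(v_k-v),\qquad \overline Q(v)=\frac{1}{N\pi_n(v)}\sum_kK_{h_1}(v_k-v)\widehat Q(v_k).$$
The estimator $\widehat\theta_K(v)$ is any maximizer of (1) over $\mathcal E$. Its first coordinate is $\widehat\sigma^2_{a,K}(v)$.

### 2.3 Inference Procedure

Absence of a genetic effect at $v$ corresponds to $\mathcal E_0=\{\theta\in\mathcal E:\sigma_a^2=0\}$. By (1), the weighted likelihood ratio statistic is
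$$\mathrm{WLR}_n(v)=n\pi_n(v)\Big\{\inf_{\mathcal E_0}F(\cdot\,;\overline Q(v))-\inf_{\mathcal E}F(\cdot\,;\overline Q(v))\Big\}.\tag{2}$$

## 3 Asymptotic Properties

We first describe the limits. Let $\pi$ be the density of the grid points, and put
$$\bar\rho_g=\lim\rho_g,\qquad\tau_g(v)=b_g^T\theta_*(v),\qquad\gamma_g=b_g^T(\Sigma_a,\Sigma_c,\Sigma_{e,G})^T.$$
The average Fisher information is
$$\mathcal I(v)=\frac12\sum_g\frac{\bar\rho_g}{\tau_g(v)^2}\,b_gb_g^T.\tag{3}$$
The limiting weighted score $\mathcal J$ is the continuous centered Gaussian process with
$$\operatorname{cov}\{\mathcal J(v),\mathcal J(v')\}=\frac12\sum_g\frac{\bar\rho_g\,\gamma_g(v,v')^2}{\tau_g(v)^2\tau_g(v')^2}\,b_gb_g^T.\tag{4}$$
Set $\mathcal I_1(v)=\operatorname{var}\mathcal J(v)$ and $H=(1,0,0)$, and define
$$Z=\mathcal I^{-1}\mathcal J,\qquad\kappa=H\mathcal I^{-1}H^T,\qquad\omega=(H\mathcal I^{-1}\mathcal I_1\mathcal I^{-1}H^T)^{1/2}.$$

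Let $\Lambda(v)$ be the cone of vectors in $\mathbb R^3$ that are nonnegative in each coordinate where $\theta_*(v)$ vanishes. We write $z_+=\max(z,0)$. The symbol $\Rightarrow$ denotes weak convergence in the supremum norm on the stated set, which may be a single point or all of $V$. Outer probability is understood where necessary.

**Theorem 1.** *Under Assumptions (A1)–(A5), the estimators of Section 2.2 exist at all locations with probability tending to one. Any choice of them has the following properties.*

*(i) If $\Sigma_{a,n}=\Sigma_a$ for all $n$, then $\sup_{v\in V}\sqrt n\,\|\widehat\theta_K(v)-\theta_*(v)\|=O_p(1)$. Moreover, on every compact $T\subset V$ on which $\Lambda(v)$ equals a fixed cone $\Lambda$,*
$$\sqrt n\{\widehat\theta_K(v)-\theta_*(v)\}\Rightarrow\arg\min_{\lambda\in\Lambda}\{\lambda-Z(v)\}^T\mathcal I(v)\{\lambda-Z(v)\}.$$

*(ii) Let $T\subset V$ be compact, with $\sigma^2_{c*}>0$ on $T$. Suppose that $H_n:\Sigma_{a,n}(v,v)=h(v)/\sqrt n$ holds on $T$, where $h\ge0$, so that $\sigma_{a*}^2=0$ there. Then $\omega>0$ on $T$ and, jointly on $T$,*
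$$\sqrt n\,\widehat\sigma_{a,K}^2(v)\Rightarrow\omega(v)W(v)_+,\qquad\frac{\mathrm{WLR}_n(v)}{\pi_n(v)}\Rightarrow\frac{\omega(v)^2}{\kappa(v)}\,W(v)_+^2,$$
*where $W(v)=\{HZ(v)+h(v)\}/\omega(v)\sim N(h(v)/\omega(v),1)$.*

*(iii) The matrix $\mathcal I(v)-\mathcal I_1(v)$ is positive semidefinite. In probability, $\pi_n\to\pi$ uniformly on compact subsets of $(0,1)$, and $\pi_n(v)\to\pi(v)/2$ for $v=0,1$.*

Theorem 1 is Theorem 2 of Luo et al. (2019), with two necessary clarifications of its conclusions. The hypotheses are compared in Appendix A.

First, the original displays only the cone $[0,\infty)\times\mathbb R^2$. This is $\Lambda(v)$ exactly when $\sigma_{a*}^2(v)=0<\sigma_{c*}^2(v)$, the case treated in their derivation. It cannot apply everywhere, since at an interior parameter the limit is the centered Gaussian vector $Z(v)$. Part (i) covers all four possible cones.

Second, the weights in (1) have total mass $\pi_n(v)$. For $0<v<1$, the limiting information, score and score variance of (1) are therefore
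$$\mathcal I_K=\pi\mathcal I,\qquad\mathcal J_K=\pi\mathcal J,\qquad\mathcal I_{1,K}=\pi^2\mathcal I_1.$$
With these substitutions, Theorem 1 gives precisely the original limit formulas. The original matrix inequality, however, must refer to weights of mass one. Indeed, if $\sigma_L^2=0$, then $\mathcal I_1=\mathcal I$, and $\pi\mathcal I-\pi^2\mathcal I_1$ is negative definite wherever $\pi>1$. For a uniform design the two conventions agree on $(0,1)$.

## 4 Conclusions

The weighted likelihood theory of the FSEM follows from one inequality for $F$ and a central limit theorem for five smoothed sums of squares. Formulas (3) and (4) also show what smoothing achieves. It multiplies the score variance of group $g$ by $\{1-\sigma_L^2(v)/\tau_g(v)\}^2$, so the gain is strict exactly when measurement error is present. We have not treated non-Gaussian data, data-driven bandwidths, or the separate results of Luo et al. (2019) on pointwise and covariance function estimators.

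## 5 Appendix A: Assumptions

**Assumption (A1).** The dimension $p$ is fixed, and $n_j/n\to\alpha_j$ with $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$.

**Assumption (A2).** The Gaussian model of Section 2.1 holds, with the covariates, grid and random effects mutually independent. The functions $\Sigma_a,\Sigma_c,\Sigma_{e,G}$ are twice continuously differentiable on $V^2$, and $\sigma_{e*}^2$ is positive and Lipschitz on $V$. Under local alternatives, $\Sigma_{a,n}$ is bounded in $C^2(V^2)$ and converges pointwise to $\Sigma_a$.

**Assumption (A3).** The grid points are independent draws from a continuous positive density $\pi$ on $V$.

**Assumption (A4).** The kernel $K$ is a symmetric density supported in $[-1,1]$. It is Riemann integrable, that is, bounded and continuous almost everywhere.

**Assumption (A5).** As $n\to\infty$, we have $\log^2N/n\to0$, $nh_1^2\to0$ and $|\log h_1|/(Nh_1)\to0$.

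REMARKS. Assumptions (A1), (A2), (A3) and (A5) correspond to (C1), (C3), (C6) and (C7b) of Luo et al. (2019), with the last two weakened. Their covariate condition (C2), eigenvalue condition (C4) and Donsker condition (C5) are not assumed.

We have made two regularity conditions explicit. For local alternatives, (A2) reads their (C3) as holding uniformly in $n$. For the kernel, they state no regularity, but some is necessary for uniform conclusions. To see this, set the uniform density to zero on a symmetric dense $G_\delta$ null set. For every finite grid, Baire's theorem then gives a location at which all weights vanish.

The remarks ending Appendix B remove the first condition when $H_n$ holds on all of $V$, and the second for conclusions at a fixed location.

## 6 Appendix B: Proofs

Besides Lyapunov's central limit theorem and the continuous mapping theorem, we use two standard facts. The first is the chi-square bound (Laurent and Massart, 2000, Lemma 1)
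$$P\{|\chi_m^2-m|>2\sqrt{ms}+2s\}\le2e^{-s},\qquad s>0.\tag{5}$$
The second is Kolmogorov's criterion (Billingsley, 1968, Section 12). Processes with $E|G_n(v)-G_n(v')|^2\le C|v-v'|^2$ have continuous versions, and these are tight in $C[0,1]$ if $G_n(0)$ is tight.

Throughout, $C$ denotes constants independent of $n$ and $v$. By (A1) and (A2), $\rho_0=\min_{g\le4}\rho_g$ is eventually bounded away from zero. The variances $b_g^T\theta_n(v)$ and $\tau_g(v)$ are bounded away from zero and infinity. So are the eigenvalues of (3), because $b_1,\dots,b_4$ span $\mathbb R^3$.

### 6.1 The Likelihood Inequality

**Lemma 1.** *Fix $\theta^\circ\in\mathcal E$ and $Q\in\mathbb R^5$. For $\theta\in\mathcal E$, put*
$$\tau_g^\circ=b_g^T\theta^\circ,\qquad u_g=\frac{Q_g}{\tau_g^\circ}-\rho_g,\qquad t_g=\frac{\tau_g^\circ}{b_g^T\theta}-1,\qquad t=\max_g|t_g|.$$
*Then*
$$F(\theta;Q)-F(\theta^\circ;Q)=\sum_g\big[\rho_g\{t_g-\log(1+t_g)\}+u_gt_g\big]\ \ge\ t\Big\{\frac{\rho_0t}{2(1+t)}-\|u\|_1\Big\}.\tag{6}$$
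*If $\|u\|_1\le\rho_0/6$, the set $\{\theta\in\mathcal E:F(\theta;Q)\le F(\theta^\circ;Q)\}$ is compact, and on it $\|\theta-\theta^\circ\|\le C\|\theta^\circ\|\,\|u\|_1/\rho_0$.*

*Proof.* The identity follows by substitution. For $z>-1$,
$$z-\log(1+z)=\int_0^z\frac{s}{1+s}\,ds\ge\frac{z^2}{2(1+|z|)}.$$
Since $b_5=(b_1+b_2)/2$, the number $t_5$ lies between $t_1$ and $t_2$. Thus $t=|t_g|$ for some $g\le4$, and the inequality follows.

On the stated set, (6) gives $t/(1+t)\le2\|u\|_1/\rho_0\le1/3$. Hence $t\le1/2$ and $t\le3\|u\|_1/\rho_0$. It follows that $|b_g^T(\theta-\theta^\circ)|\le2\tau_g^\circ t$, which proves the bound because the $b_g$ span $\mathbb R^3$. Finally, $\sigma_e^2=b_2^T\theta\ge2\tau_2^\circ/3$ on this set, so it is closed in $\mathbb R^3$. ∎

**Lemma 2.** *With probability tending to one, the first-step maximizers exist at all grid points. Moreover,*
$$\max_{g,k}\big|\widehat Q_g(v_k)-n^{-1}\|r_g(v_k)\|^2\big|=O_p(n^{-1}\log N)=o_p(n^{-1/2}).$$

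*Proof.* Condition on the covariates and the grid. Fix $v_k$, suppress it from the notation, and take $\theta^\circ=\theta_n(v_k)$. Let $P_g$ be the orthogonal projection onto the column space of $X_g$. By Pythagoras, $Q_g(\beta)=R_g+\tau_g^\circ A_g(\beta)$, where
$$R_g=\frac{\|r_g-P_gr_g\|^2}{n},\qquad A_g(\beta)=\frac{\|P_gr_g-X_g(\beta-\beta_*)\|^2}{n\tau_g^\circ}.$$
Therefore
$$F(\theta;Q(\beta))=F(\theta;R)+\sum_g(1+t_g)A_g(\beta).\tag{7}$$

Put $u_g=R_g/\tau_g^\circ-\rho_g$ and $A_*=\sum_gA_g(\beta_*)$. The variable $nR_g/\tau_g^\circ$ is chi-square with $m_g-\operatorname{rank}X_g$ degrees of freedom, and $nA_*$ is chi-square with at most $5p$. By (5) with $s=2\log N$ and a union bound,
$$\max_k\|u\|_1=o_p(1),\qquad\max_kA_*=O_p(n^{-1}\log N).$$
We may thus work on the event that $\|u\|_1+2A_*\le\rho_0/6$ for every $k$.

Suppose that $(\theta,\beta)$ has likelihood at least that of $(\theta^\circ,\beta_*)$. Then (7) gives $F(\theta;R)-F(\theta^\circ;R)\le A_*$. If $t>1/2$, the right side of (6) would exceed $t(\rho_0/6-\|u\|_1)\ge A_*$. Hence $t\le1/2$. By (7), the corresponding values of $(\theta,X_1\beta,\dots,X_5\beta)$ form a compact set, so a maximizer $(\widehat\theta,\widehat\beta)$ exists.

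Comparing it with $(\widehat\theta,\beta_*)$ in (7) gives $\frac12\sum_gA_g(\widehat\beta)\le\frac32A_*$. Thus $|Q_g(\widehat\beta)-Q_g(\beta_*)|\le3\tau_g^\circ A_*$, as required. ∎

### 6.2 The Smoothed Sums of Squares

**Lemma 3.** *Let $(v_k,\xi_k)$, $k\le N$, be independent and identically distributed, where $v_k$ has density $\pi$ and $E(e^{s_0|\xi_k|}\mid v_k)\le M$. Put $S(v)=N^{-1}\sum_kK_{h_1}(v_k-v)\xi_k$. Then $\sup_{v\in V}|S(v)-ES(v)|=o_p(1)$, uniformly over all such laws with given constants $s_0>0$ and $M$.*

*Proof.* Fix $\delta\in(0,1)$ and partition the line into intervals $B$ of length $\delta h_1$. Let $Y_k$ be either $\xi_k\mathbf 1(v_k\in B)$ or its absolute value. The inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$Ee^{s(Y_k-EY_k)}\le e^{Cs^2h_1},\qquad|s|\le s_0/2.$$
For each $\epsilon>0$, Markov's inequality with small $|s|$ yields a constant $c_\epsilon>0$ such that
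$$P\Big\{\Big|\sum_k(Y_k-EY_k)\Big|>\epsilon Nh_1\Big\}\le2e^{-c_\epsilon Nh_1}.$$
Let $\Delta_n$ be the maximum of $|\sum_k(Y_k-EY_k)|/(Nh_1)$ over all $B$ and both choices of $Y_k$. Only $O(1/h_1)$ intervals meet $V$, so (A5) and a union bound give $\Delta_n=o_p(1)$.

On each $B$, write $K((\cdot-v)/h_1)$ as its infimum plus a remainder bounded by its oscillation $o_B(v)$. At most $4/\delta$ intervals contribute, and $E|Y_k|\le C\delta h_1$. Hence
$$|S(v)-ES(v)|\le8\delta^{-1}\|K\|_\infty\Delta_n+C\delta\sum_Bo_B(v),$$
with $C$ independent of $\delta$. The quantity $\delta\sum_Bo_B(v)$ is the gap between an upper and a lower Darboux sum for $K$ of mesh $\delta$. By (A4), it tends to zero with $\delta$, uniformly in $v$ and $n$. Let $n\to\infty$ and then $\delta\to0$. ∎

Taking $\xi_k=1$ gives, uniformly on $V$,
$$\pi_n(v)=\int K(z)\,\pi(v+h_1z)\,\mathbf 1(v+h_1z\in V)\,dz+o_p(1).\tag{8}$$
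By symmetry of $K$, the integral is at least $\frac12\min\pi$ when $h_1\le1/2$. So $\pi_n$ is bounded away from zero with probability tending to one.

**Lemma 4.** *On $V$, jointly in $g$,*
$$\sqrt n\{\overline Q_g(v)-\rho_gb_g^T\theta_n(v)\}\Rightarrow G_g(v),$$
*where the $G_g$ are independent continuous centered Gaussian processes with covariance functions $2\bar\rho_g\gamma_g(v,v')^2$.*

*Proof.* Write $r_g=\eta_g+\varepsilon_g$, where $\varepsilon_g$ collects the measurement errors. By Lemma 2, uniformly in $k$,
$$\sqrt n\,\widehat Q_g(v_k)=\sqrt n\,\rho_gb_g^T\theta_n(v_k)+G_{gn}(v_k)+\xi_{gk}+o_p(1),\tag{9}$$
where
$$G_{gn}(v)=\frac{\|\eta_g(v)\|^2-E\|\eta_g(v)\|^2}{\sqrt n},\qquad\xi_{gk}=\frac{2\eta_g(v_k)^T\varepsilon_g(v_k)}{\sqrt n}+\frac{\|\varepsilon_g(v_k)\|^2-m_g\sigma_L^2(v_k)}{\sqrt n}.$$
The quantity $\sqrt n\,\overline Q_g(v)$ is a convex combination of (9) over grid points within $h_1$ of $v$. We treat the three terms in turn.

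*The mean.* The functions $\theta_n$ are uniformly Lipschitz. The first term therefore averages to $\sqrt n\rho_gb_g^T\theta_n(v)+O(\sqrt nh_1)$, and $\sqrt nh_1\to0$.

*The smooth part.* The coordinates of $\eta_g$ are independent copies of a Gaussian process $\eta$. Its covariance converges to $\gamma_g$ and has a uniformly bounded mixed derivative, so $E\{\eta(v)-\eta(v')\}^2\le C|v-v'|^2$. Cauchy–Schwarz and the Gaussian fourth moment give
$$E\{G_{gn}(v)-G_{gn}(v')\}^2\le E\big[\{\eta(v)-\eta(v')\}^2\{\eta(v)+\eta(v')\}^2\big]\le C|v-v'|^2.$$
Take continuous versions. Kolmogorov's criterion gives tightness, and Lyapunov's theorem gives the finite-dimensional limits. Their covariances follow from $\operatorname{cov}(U^2,U'^2)=2\operatorname{cov}(U,U')^2$ for centered jointly Gaussian variables.

Thus $G_{gn}\Rightarrow G_g$, jointly in $g$ because the groups are independent. Averaging changes $G_{gn}$ by at most its modulus of continuity at $h_1$, which is $o_p(1)$ by tightness.

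*The noise.* Tightness of $G_{gn}$ also shows that $\sup_v\|\eta_g(v)\|^2/n\le C$ with probability tending to one. Condition on such a path $\eta_g$. The pairs $(v_k,\xi_{gk})$ are then independent and identically distributed.

Given $v_k$, the first summand of $\xi_{gk}$ is centered normal with bounded variance. The second is a bounded multiple of $(\chi^2_{m_g}-m_g)/\sqrt n$, which is centered and has uniformly exponential tails by (5). Lemma 3 therefore applies with $ES=0$. Together with (8), it shows that the average of the $\xi_{gk}$ is $o_p(1)$ uniformly in $v$. ∎

### 6.3 Proof of Theorem 1

In both (i) and (ii), we have $\theta_n=\theta_*+n^{-1/2}hH^T$ on the set under consideration, with $h=0$ in (i). All remainders below are uniform on that set.

*Rate.* Apply Lemma 1 with $\theta^\circ=\theta_*(v)$ and $Q=\overline Q(v)$. By Lemma 4,
$$\sqrt n\,u_g\Rightarrow(G_g+\bar\rho_g\,h\,b_g^TH^T)/\tau_g.\tag{10}$$
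Thus $\|u\|_1=O_p(n^{-1/2})$. By Lemma 1, minimizers of $F(\cdot\,;\overline Q(v))$ over $\mathcal E$ exist with probability tending to one, and all lie within $O_p(n^{-1/2})$ of $\theta_*(v)$. This proves the rate in (i). In (ii), the same holds over $\mathcal E_0$, which contains $\theta_*(v)$ and is closed in $\mathcal E$. Taking $\theta^\circ=\theta_n(v)$ instead gives existence over $\mathcal E$ on all of $V$ under local alternatives as well.

*Quadratic approximation.* Put $\|\lambda\|_v^2=\lambda^T\mathcal I(v)\lambda$ and
$$Z_n=\mathcal I^{-1}\sum_g\frac{\sqrt n\,u_g}{2\tau_g}\,b_g.$$
The process $\sum_gb_gG_g/(2\tau_g^2)$ has covariance (4), so (10) gives $Z_n\Rightarrow Z+hH^T$.

For $\theta=\theta_*+\lambda/\sqrt n\in\mathcal E$ with $\lambda$ bounded, we have $t_g=-b_g^T\lambda/(\sqrt n\,\tau_g)+O(n^{-1})$. Since $z-\log(1+z)=z^2/2+O(|z|^3)$, the identity in (6) becomes
$$n\{F(\theta;\overline Q)-F(\theta_*;\overline Q)\}=\|\lambda-Z_n\|_v^2-\|Z_n\|_v^2+o_p(1),\tag{11}$$
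uniformly over bounded sets of such $\lambda$.

*Projection.* On $T$, let $\widehat\lambda=\sqrt n(\widehat\theta_K-\theta_*)$, which belongs to $\Lambda$. Let $\widetilde\lambda$ be the projection of $Z_n$ onto $\Lambda$ in the norm $\|\cdot\|_v$. Both are $O_p(1)$.

The nonzero coordinates of $\theta_*$ are bounded away from zero on $T$. Hence $\theta_*+\widetilde\lambda/\sqrt n\in\mathcal E$ throughout $T$ with probability tending to one. The projection inequality for a closed convex set, followed by (11) and the optimality of $\widehat\theta_K$, gives
$$\|\widehat\lambda-\widetilde\lambda\|_v^2\le\|\widehat\lambda-Z_n\|_v^2-\|\widetilde\lambda-Z_n\|_v^2\le o_p(1).\tag{12}$$
Projections are nonexpansive, and the norms $\|\cdot\|_v$ are uniformly equivalent. Pointwise projection is therefore continuous in the supremum norm, and the continuous mapping theorem completes (i).

*The test.* In (ii), $\Lambda=[0,\infty)\times\mathbb R^2$. The argument for (12) also applies to $\mathcal E_0$, with the cone $\{0\}\times\mathbb R^2$. Cauchy–Schwarz, with equality when $\lambda-z$ is parallel to $\mathcal I^{-1}H^T$, gives
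$$\min_{\lambda:\,H\lambda=a}\|\lambda-z\|_v^2=(a-Hz)^2/\kappa.$$
Over $a\ge0$, the minimum occurs at $a=(Hz)_+$, and it is smaller than the value at $a=0$ by $(Hz)_+^2/\kappa$. Hence (2), (11) and (12) yield
$$\sqrt n\,\widehat\sigma_{a,K}^2=(HZ_n)_++o_p(1),\qquad\frac{\mathrm{WLR}_n}{\pi_n}=\frac{(HZ_n)_+^2}{\kappa}+o_p(1).$$
Here $HZ_n\Rightarrow HZ+h$, and $HZ$ has variance $\omega^2$.

To see that $\omega>0$, put $d=\mathcal I^{-1}H^T$. By (4),
$$\omega^2=\frac12\sum_g\bar\rho_g\,\gamma_g(v,v)^2\,(b_g^Td)^2/\tau_g^4.$$
Both $\gamma_1(v,v)$ and $\gamma_3(v,v)$ are at least $2\sigma_{c*}^2(v)>0$, and $(b_1-b_3)^Td=\kappa/2>0$. At least one of the terms $g=1,3$ is therefore positive. This proves (ii).

*Part (iii).* By (3) and (4),
$$\mathcal I(v)-\mathcal I_1(v)=\frac12\sum_g\frac{\bar\rho_g}{\tau_g(v)^2}\Big\{1-\frac{\gamma_g(v,v)^2}{\tau_g(v)^2}\Big\}b_gb_g^T.$$
This is positive semidefinite because $0\le\gamma_g(v,v)=\tau_g(v)-\sigma_L^2(v)\le\tau_g(v)$. The limits of $\pi_n$ follow from (8). ∎

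REMARKS. The following two extensions were mentioned in Appendix A. Neither is used above.

(a) At a fixed $v$, Riemann integrability is unnecessary. Replacing $K$ by a continuous kernel $K'$ supported in $[-1,1]$ changes $S(v)$ by at most $C\int|K-K'|$ in $L^1$. Such kernels approximate any density on $[-1,1]$. So Lemma 3, and with it the rest of the proof, holds at that $v$.

(b) If $H_n$ holds on all of $V$, the $C^2$ bound on $\Sigma_{a,n}$ need not be uniform in $n$. The functions $\theta_n$ remain uniformly bounded and Lipschitz, so Lemma 2 and the mean term in (9) are unaffected. Deleting the genetic effect changes each squared coordinate of $r_g(v_k)$ by $n^{-1/4}$ times a variable with a uniformly bounded exponential moment. The exponential Markov inequality and a union bound then show that the centered sums in (9) change by $O_p(n^{-1/4}\sqrt{\log N})=o_p(1)$, uniformly in $k$. Lemma 4 thus follows from the case with no genetic effect.
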